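# The Exact Price of Decentralization with Substitutable Actions: Convex Costs and Non-Gaussian Sensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies two extensions of finite-horizon decentralized LQG control with substitutable actions, a problem in which Asghari and Nayyar showed that the optimal decentralized and centralized costs coincide. For each extension we find the worst-case ratio of the two costs over systems of all dimensions and horizons.

In the first extension, the noise is Gaussian and a penalty $c$ is added to the quadratic stage cost. The penalty is even, convex, of polynomial growth, and zero only at the origin. The ratio is exactly $\sup \mathbb E c(G)/\mathbb E c(G+D)$, where $G$ is centered Gaussian and $D$ is uncorrelated with $G$. It equals one only for quadratic $c$ and is about $1.72$ for $c(z)=z^4$. For the scalar fuel penalty $c(z)=|z|$, the worst ratio at horizon $T$ has order $\sqrt{\log T}$.

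In the second extension, the cost is quadratic and the sensor noise is a linear image of i.i.d. standardized variables with a positive $C^1$ density. The ratio is exactly the Fisher information of that density.

All lower bounds use two controllers and a time-invariant system, and they hold against nonlinear strategies.

## I. Introduction

Decentralized control is difficult even for linear quadratic Gaussian (LQG) models [3], and most tractable cases rest on a property of the information structure such as partial nestedness [4]. Asghari and Nayyar [1], [2] found a case that rests on the actions instead. Suppose each controller can reproduce the effect of any joint action on the dynamics and the cost. Then linear decentralized strategies attain the centralized LQG cost [1, Theorem 2]. They suggest that this property, called substitutability, can play the role usually played by conditions on the information structure.

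Substitutability is defined without reference to quadratic costs or Gaussian noise [2, Definition 1]. In this paper we determine how much it guarantees when either hypothesis is dropped. We first add a convex penalty to the cost and compute the worst-case ratio of decentralized to centralized cost, separately for each penalty. We then do the same for non-Gaussian sensor noise. Within the classes we consider, every non-quadratic penalty and every non-Gaussian density makes the ratio exceed one.

The main contribution is the lower bounds. Substitutable controllers can add up functions of their own observations. We show that a strong common disturbance forces the mean of this sum, given the plant noise, to be nearly affine. This holds uniformly in the horizon, even though a controller can signal through the plant. We then construct a plant on which such behavior is as expensive as it can possibly be.

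Our work is related to the gaps between linear and nonlinear strategies in [3], [5]. There, decentralization makes nonlinear strategies useful, whereas here it prevents their use. Lin and Bitar [6] bound the cost of a given constrained decentralized problem by relaxing its information structure. Farokhi, Langbort and Johansson [7] study worst-case ratios caused by limited knowledge of the model. Our upper bounds use classical tools, namely the Gaussian projection of Banach space theory [8] and a Cramér–Rao argument [9]. We know of no earlier publication that determines the ratios studied here.

### A. Notation

The Euclidean or Frobenius norm is $|\cdot|$, with inner product $\langle\cdot,\cdot\rangle$. For a random vector or matrix $Z$, we write $\|Z\|_\nu=(\mathbb E|Z|^\nu)^{1/\nu}$ and $\|Z\|=\|Z\|_2$. We abbreviate $(X_s,\dots,X_t)$ by $X_{s:t}$. Mutual information in nats is $\mathsf I(\cdot\,;\cdot)$.

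We use two standard facts about Gaussian measures [10].

- **(G1)** For $1\le\nu<\infty$, polynomials are dense in $L^\nu$. A polynomial $Z$ of degree at most $k$ in any number of jointly Gaussian variables satisfies $\|Z\|_\nu\le C_{\nu,k}\|Z\|$.
- **(G2)** Let $G,G'$ be jointly Gaussian, each $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $\mathbb E[G'G^\top]=r\Sigma$. If $f=\sum_jf_j$ is the Hermite expansion by degree of a square-integrable function, then $\mathbb E[f(G')^\top f(G)]=\sum_jr^j\|f_j(G)\|^2$.

## II. Substitutability with a Non-quadratic Cost

### A. System Model and Information Structure

There are $n$ controllers. The state and observations satisfy
$$X_{t+1}=AX_t+BU_t+W_t,\qquad Y^i_t=C^iX_t+V^i_t. \tag{1}$$
The vectors $U_t,Y_t,V_t$ stack the $U^i_t,Y^i_t,V^i_t$. The primitive vectors $X_1,W_1,V_1,W_2,V_2,\dots$ are independent, centered and Gaussian. Their covariances may be singular, and those of $W_t$ and $V_t$ do not depend on $t$.

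Controller $i$ chooses $U^i_t$ as a Borel function of $(Y^i_{1:t},U^i_{1:t-1})$. All strategies are required to produce square-integrable actions. The cost is
$$J=\mathbb E\sum_{t=1}^T\Big[\,|MX_t+NU_t|^2+c(M_cX_t+N_cU_t)\Big]. \tag{2}$$
Without the second term, this is the model of [1, Section III].

**Assumption 1.** The penalty $c:\mathbb R^d\to[0,\infty)$ is convex and even, and $c(z)=0$ if and only if $z=0$. Moreover, $c(z)\le C(1+|z|^\nu)$ for some $C$ and some $\nu\ge2$.

### B. Substitutability Assumption

Let $\mathbf B$ stack $B,N,N_c$ vertically, and let $\mathbf B^i$ be the block of its columns that multiplies $U^i_t$.

**Assumption 2.** The matrices $\mathbf B^1,\dots,\mathbf B^n$ have the same column space.

This is [1, Assumption 3] applied to the cost (2). It holds, for instance, when (1) and (2) depend on the actions only through their sum.

**Problem 1.** Under Assumptions 1 and 2, find the infimum $J_{\rm dec}$ of (2) over decentralized strategies.

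We write $J_{\rm lin}$ for the infimum over linear decentralized strategies.

### C. A Centralized Problem

**Problem 2.** Find the infimum $J_{\rm cen}$ of (2) when every controller knows $(Y_{1:t},U_{1:t-1})$.

Clearly $J_{\rm cen}\le J_{\rm dec}\le J_{\rm lin}$. The *price of decentralization* $\mathcal P_T(c)$ is the supremum of $J_{\rm dec}/J_{\rm cen}$ over all systems that have horizon $T$ and penalty $c$, satisfy Assumption 2, and have $J_{\rm cen}>0$. The number of controllers and all dimensions other than $d$ are unrestricted.

Let $Z^q$ stack the vectors $MX_t+NU_t$, and let $Z^c$ stack the vectors $Z^c_t=M_cX_t+N_cU_t$. Put $Z=(Z^q,Z^c)$. A superscript $0$ denotes the value of a variable when all actions are zero. For fixed matrices $R_t$,
$$Z=Z^0+\sum_{t=1}^TR_tU_t. \tag{3}$$
The following lemma combines a standard change of variables (see [11]) with the splitting argument of [1]. It does not use Gaussianity.

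**Lemma 1.** Under any centralized strategy, $U_t$ is a function of $Y^0_{1:t}$. Under Assumption 2, the outputs of linear decentralized strategies are exactly the vectors (3) in which each $U_t$ is linear in $Y^0_{1:t}$.

*Proof.* The difference $Y_t-Y^0_t$ is a fixed linear function of $U_{1:t-1}$. By induction, $U_t$ is a function of $Y^0_{1:t}$, and this function is linear when the strategy is.

Conversely, actions that are linear in $Y^0_{1:t}$ can be rewritten recursively as $U_t=\sum_iK^i_tY^i_{1:t}$. Let controller $i$ apply $(\mathbf B^i)^\dagger\mathbf BK^i_tY^i_{1:t}$, where $\dagger$ is the pseudo-inverse. Since $\mathbf B^i(\mathbf B^i)^\dagger\mathbf B=\mathbf B$, induction shows that $\mathbf BU_t$, $X_t$ and $Y_t$ are unchanged. ∎

### D. Main Results

**Definition 1.** Let
$$\kappa(c)=\sup\frac{\mathbb Ec(G)}{\mathbb Ec(G+D)}\in[1,\infty].$$
The supremum is over nonzero centered Gaussian vectors $G$ in $\mathbb R^d$ and square-integrable vectors $D$ with $\mathbb E[DG^\top]=0$.

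**Theorem 1.** Under Assumption 1, $\sup_T\mathcal P_T(c)=\kappa(c)$. More precisely:

1. If $\kappa(c)<\infty$, every system satisfying Assumption 2 has $J_{\rm lin}\le\kappa(c)J_{\rm cen}$.
2. For every $\kappa'<\kappa(c)$ there is one time-invariant two-controller system with $J_{\rm cen}>0$ and $J_{\rm dec}\ge\kappa'J_{\rm cen}$ for all sufficiently large $T$. Its state is $(X^1_t,X^2_t)$, controller $i$ observes $X^i_t$ exactly, and the actions enter only through $U^1_t+U^2_t$. For some $\delta>0$, its stage cost is
$$\delta|X^1_t-X^2_t|^2+\delta|U^1_t+U^2_t|^2+c(U^1_t+U^2_t). \tag{4}$$

We will repeatedly use the following decomposition. For $G\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, write
$$\nabla c(g)=Hg+\varphi(g),\qquad H=\mathbb E[\nabla c(G)G^\top]\Sigma^{-1}. \tag{5}$$
The gradient exists almost everywhere, is odd, and has polynomial growth. Hence $\mathbb E\varphi(G)=0$ and $\mathbb E[\varphi(G)G^\top]=0$.

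**Corollary 1.** Let Assumption 1 hold.

1. The equality $J_{\rm dec}=J_{\rm cen}$ holds for every system satisfying Assumption 2 if and only if $c$ is a quadratic form.
2. Let $c(z)=\sum_j|z_j|^\alpha$ with $\alpha>1$, and let $1/\alpha+1/\alpha'=1$. Then $\kappa(c)=(\|g\|_\alpha\|g\|_{\alpha'})^\alpha$, where $g\sim\mathcal N(0,1)$. For $\alpha=4$ this is $12\,\Gamma(7/6)^3\pi^{-3/2}\approx1.72$.

*Proof.* For a quadratic form, $\mathbb Ec(G+D)=\mathbb Ec(G)+\mathbb Ec(D)$, so $\kappa(c)=1$. Conversely, take $D=-\varepsilon\varphi(G)$. The derivative of $\mathbb Ec(G+D)$ at $\varepsilon=0$ is $-\|\varphi(G)\|^2$. Thus $\kappa(c)=1$ forces $\nabla c$ to be linear almost everywhere, and $c$ is a quadratic form.

For part 2, write a nonzero coordinate of $G$ as $G_j=sg$ with $s>0$. Hölder's inequality gives
$$s=\mathbb E[g(G_j+D_j)]\le\|g\|_{\alpha'}\|G_j+D_j\|_\alpha,$$
which proves the upper bound. Equality holds for $G\sim\mathcal N(0,I)$ and $G_j+D_j=\operatorname{sign}(G_j)|G_j|^{\alpha'-1}/\mathbb E|g|^{\alpha'}$. ∎

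For $\alpha=1$ the price is unbounded, and we can identify its order of growth.

**Theorem 2.** Let $d=1$ and $c(z)=|z|$. There is an absolute constant $c_0>0$ such that, for all $T\ge1$,
$$c_0\sqrt{\ln(T+1)}\ \le\ \mathcal P_T(c)\ \le\ 4\sqrt{2\ln\big(192\,T(T+1)\big)}.$$
The lower bound is obtained with two controllers having scalar actions, on a time-invariant system that depends on $T$.

### E. A Two-Controller Example

**Example 1.** Fix a $d\times d$ matrix $\Sigma\succ0$, an integer $m\ge1$, and $\delta,\sigma>0$. Put
$$q=32m^3,\qquad\rho=2^{1/(2q)},\qquad\omega_j=4m^3+j+2mj^2\quad(1\le j\le m).$$
Let $O$ be the $2m\times2m$ block-diagonal matrix of planar rotations by the angles $2\pi\omega_j/q$. Let $b=m^{-1/2}(1,0,\dots,1,0)^\top$, and define
$$\Phi=\rho O,\qquad\Psi=\rho^{-1}O,\qquad P=\sum_{k\ge0}(\Psi^k)^\top bb^\top\Psi^k.$$
Then
$$\Psi^\top\Phi=I,\qquad\Phi(P-bb^\top)=P\Psi. \tag{6}$$

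Let $\Lambda_1,\Omega_1,\Omega_2,\dots$ be independent $2m\times d$ matrices with independent $\mathcal N(0,\Sigma)$ rows. Write $\bar U_t=U^1_t+U^2_t\in\mathbb R^d$. The plant is a bank of slightly unstable oscillators with matrix-valued state
$$S_1=P\Lambda_1,\qquad S_{t+1}=\Phi(S_t+b\bar U_t^\top)+\sqrt{1-\rho^{-2}}\,P\Omega_t. \tag{7}$$
Let $\Theta_1,\Theta_2,\dots$ be further independent $2m\times d$ matrices with independent standard normal entries. Controllers 1 and 2 observe, respectively,
$$X^1_t=S_t+\sigma\Theta_t,\qquad X^2_t=\sigma\Theta_t.$$
The stage cost is (4). Since $S_t=X^1_t-X^2_t$, the vectorized pair $(X^1_t,X^2_t)$ obeys (1), and Assumption 2 holds.

To analyze the example, define the stationary processes
$$\Lambda_{t+1}=\Psi\Lambda_t+\sqrt{1-\rho^{-2}}\,\Omega_t,\qquad G_t=-\Lambda_t^\top b.$$
Each $G_t$ has the law of $G\sim\mathcal N(0,\Sigma)$, and $\mathbb E[G_{t+k}G_t^\top]=r(k)\Sigma$, where
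$$r(k)=\frac{\rho^{-|k|}}m\sum_{j=1}^m\cos\frac{2\pi\omega_jk}q.$$
By (6) and (7), the deviation $\tilde S_t=S_t-P\Lambda_t$ satisfies
$$\tilde S_1=0,\qquad\tilde S_{t+1}=\Phi\big(\tilde S_t+b(\bar U_t-G_t)^\top\big). \tag{8}$$

**Claim 1.** We have $\frac q{2m}I\preceq P\preceq\frac qmI$ and $\sum_{k\in\mathbb Z}|r(k)|^3\le4qm^{-3/2}$.

*Proof.* See Appendix A. ∎

The next claim shows that a centralized controller may add to $G_t$ any odd distortion uncorrelated with it. For large $m$, the plant needs only a small correction in return.

**Claim 2.** Let $F(g)=g+D(g)$, where $D$ is odd, $\|D(G)\|<\infty$ and $\mathbb E[D(G)G^\top]=0$. There is a centralized strategy, independent of $T,\delta,\sigma$, under which $\bar U_t=F(G_t)+\Delta_t$ and
$$\|\Delta_t\|\le4m^{-1/4}\|F(G)\|,\qquad\|S_t\|^2+\|\bar U_t\|^2\le C_0m^6\|F(G)\|^2.$$
Here $C_0$ is an absolute constant, and $\Delta_t$ is a linear combination of $D(G_1),\dots,D(G_{t-1})$.

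*Proof.* The centralized controller can recover $\Lambda_t$ from (7). Let it use $\Delta_t=-\tilde S_t^\top P^{-1}b$. With $v=P^{-1}\Phi b$, equations (6) and (8) give
$$P^{-1}\tilde S_{t+1}=\Psi P^{-1}\tilde S_t+vD(G_t)^\top. \tag{9}$$
Therefore $\Delta_t=-\sum_{k=0}^{t-2}h_kD(G_{t-1-k})$, where $h_k=b^\top\Psi^kv$. By Claim 1,
$$\sum_{k\ge0}h_k^2=v^\top Pv=(\Phi b)^\top P^{-1}\Phi b\le4m/q.$$
The Hermite expansion of $D$ has no terms of degree below three. Hence (G2) and Claim 1 give
$$\|\Delta_t\|^2\le\|D(G)\|^2\sum_{k,l}|h_kh_l|\,|r(k-l)|^3\le\|D(G)\|^2\cdot\frac{4m}q\cdot4qm^{-3/2}.$$
Since $\|F(G)\|^2=\|G\|^2+\|D(G)\|^2$, the first bound follows, and so does $\|\bar U_t\|\le5\|F(G)\|$.

Finally, $|v|\le4m/q$ and $1-\rho^{-1}\ge1/(4q)$, so (9) gives $\|P^{-1}\tilde S_t\|\le16m\|D(G)\|$. Thus $\|S_t\|\le32m^2\big(\sqrt{2m}\,\|G\|+16m\|D(G)\|\big)$. ∎

The decentralized controllers cannot produce such a distortion. The reason is the following lemma, which we use again in Section III.

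**Lemma 2.** Let $\xi$ be a square-integrable vector whose density is bounded away from zero on compact sets. Let $\psi(\xi)$ be a square-integrable vector whose coordinates are orthogonal to all affine functions of $\xi$. For each $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, $\psi$ and the law of $\xi$, with the following property. If $\eta$ is independent of $\xi$, the functions $f,g$ are Borel, and $U=f(\xi+\eta)+g(\eta)$ is square-integrable, then
$$|\mathbb E[\psi(\xi)^\top U]|\le\big(\varepsilon+C\,\mathsf I(\xi;\xi+\eta)^{1/4}\big)\|U\|.$$

*Proof.* See Appendix B. ∎

The lemma assumes nothing about the law of $\eta$. This matters because, in closed loop, that law depends on the strategy of controller 2.

**Claim 3.** There is $\sigma_0$, depending only on $c,\Sigma,m,\delta$, such that for all $\sigma\ge\sigma_0$, all $T$ and all decentralized strategies,
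$$\sum_{t=1}^T|\mathbb E[\varphi(G_t)^\top\bar U_t]|\le\frac\delta2\sum_{t=1}^T\big(1+\|S_t\|^2+\|\bar U_t\|^2\big).$$

*Proof.* See Appendix C. ∎

**Claim 4.** For $\sigma\ge\sigma_0$ and all $T$,
$$J_{\rm dec}\ge(T-1)\,\mathbb Ec(G)-\delta T-\frac m\delta\|\nabla c(G)\|^2.$$

*Proof.* Fix a decentralized strategy. Convexity and (5) give
$$\mathbb Ec(\bar U_t)\ge\mathbb Ec(G)+\mathbb E[(HG_t)^\top(\bar U_t-G_t)]+\mathbb E[\varphi(G_t)^\top\bar U_t]. \tag{10}$$

The middle terms telescope. Put $a_t=\mathbb E\langle\Lambda_tH^\top,\tilde S_t\rangle$, so that $a_1=0$. Since $\Omega_t$ is independent of $\tilde S_{t+1}$, equations (6) and (8) give
$$a_{t+1}=\mathbb E\big\langle\Lambda_tH^\top,\tilde S_t+b(\bar U_t-G_t)^\top\big\rangle=a_t-\mathbb E[(HG_t)^\top(\bar U_t-G_t)].$$
The middle terms for $t<T$ therefore sum to
$$-a_T=\operatorname{tr}(P)\operatorname{tr}(H\Sigma)-\mathbb E\langle\Lambda_TH^\top,S_T\rangle.$$
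Here $\operatorname{tr}(H\Sigma)=\mathbb E[G^\top\nabla c(G)]\ge0$, and $\|\Lambda_TH^\top\|^2=2m\|HG\|^2\le2m\|\nabla c(G)\|^2$. Hence
$$-a_T\ge-\frac\delta2\|S_T\|^2-\frac m\delta\|\nabla c(G)\|^2.$$

Sum (10) over $t<T$, use $c(\bar U_T)\ge0$, and apply Claim 3. The quadratic part of the cost, $\delta\sum_t(\|S_t\|^2+\|\bar U_t\|^2)$, absorbs all the terms involving $\|S_t\|$ or $\|\bar U_t\|$. ∎

### F. Proof of Theorem 1

*Part 1.* Let $\Pi$ be the orthogonal projection onto the linear functions of the primitive variables, applied coordinatewise. Fix a centralized strategy.

A linear function that is uncorrelated with $Y^0_{1:t}$ is independent of it. By Lemma 1, it is then orthogonal to $U_t$. Thus $\Pi U_t$ is linear in $Y^0_{1:t}$, and $\Pi Z=Z^0+\sum_tR_t\Pi U_t$ is the output of a linear decentralized strategy.

We have $\|\Pi Z^q\|\le\|Z^q\|$. Also, $\Pi Z^c_t$ is centered Gaussian and uncorrelated with $Z^c_t-\Pi Z^c_t$, so $\mathbb Ec(\Pi Z^c_t)\le\kappa(c)\,\mathbb Ec(Z^c_t)$. Summing over $t$ proves part 1.

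*Part 2.* We may assume $\kappa'>0$. We first show that polynomial distortions suffice in Definition 1.

Choose a pair $(G,D)$ whose ratio exceeds $\kappa'$. Represent $G$ as $L\zeta$ with $\zeta\sim\mathcal N(0,I_d)$, and let $f(\zeta)$ be the odd part of $\mathbb E[G+D\mid G=L\zeta]$. The matrix $L_f:=\mathbb E[f(\zeta)\zeta^\top]$ equals $L$. Since $c$ is convex and even, $\mathbb Ec(f(\zeta))\le\mathbb Ec(G+D)$. Hence
$$\mathbb Ec(L_f\zeta)>\kappa'\,\mathbb Ec(f(\zeta)). \tag{11}$$

Replacing $f$ by $f\mathbf 1\{|f|\le R\}$ with large $R$ preserves (11), because the right side does not increase and the left side converges. Both sides of (11) are continuous in $f\in L^\nu$. By (G1), we may therefore take $f$ to be an odd polynomial. Adding a small multiple of $\zeta$ makes $L_f$ invertible.

Now set $\Sigma=L_fL_f^\top$, $G=L_f\zeta$ and $F(g)=f(L_f^{-1}g)$. Then $F$ satisfies the hypotheses of Claim 2, and $\mathbb Ec(G)>\kappa'\,\mathbb Ec(F(G))$.

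Consider Example 1 with this $\Sigma$. The correction $\Delta_t$ is a Gaussian polynomial of degree at most $\deg F$. By Claim 2 and (G1), $\sup_t\|\Delta_t\|_\nu\to0$ as $m\to\infty$. Assumption 1 implies
$$|c(x+y)-c(x)|\le C'|y|(1+|x|+|y|)^{\nu-1}.$$
Hölder's inequality then gives $\sup_t\mathbb Ec(F(G_t)+\Delta_t)\le\mathbb Ec(F(G))+\varepsilon_m$, where $\varepsilon_m\to0$. For $\sigma\ge\sigma_0$, Claims 2 and 4 yield
$$\liminf_{T\to\infty}\frac{J_{\rm dec}}{J_{\rm cen}}\ge\frac{\mathbb Ec(G)-\delta}{\mathbb Ec(F(G))+\varepsilon_m+C_0\delta m^6\|F(G)\|^2}.$$
Choosing $m$ large and then $\delta$ small makes the right side exceed $\kappa'$. Finally, $J_{\rm cen}\ge\delta\|S_1\|^2>0$. ∎

### G. Proof of Theorem 2

*Lower bound.* Since $\mathcal P_T(c)\ge1$, it suffices to treat large $T$. Use Example 1 with $\Sigma=1$, $m=\lfloor T^{1/10}\rfloor$, $\delta=m^{-8}$ and $\sigma=\sigma_0$. Let $\gamma$ be the standard normal density, and set
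$$a=\sqrt{\tfrac12\ln m},\qquad F(g)=\frac{\operatorname{sign}(g)\,\mathbf 1\{|g|>a\}}{2\gamma(a)}.$$
Then $\mathbb E[GF(G)]=1$, so Claim 2 applies. The bound $\mathbb P(G>a)\le\gamma(a)/a$ gives $\mathbb E|F(G)|\le1/a$. For $a\ge1$, it also gives $\|F(G)\|^2\le2m^{1/4}$. Claims 2 and 4 now yield
$$\frac{J_{\rm cen}}T\le\frac1a+O(m^{-1/8}),\qquad\frac{J_{\rm dec}}T\ge\Big(1-\frac1T\Big)\sqrt{\frac2\pi}-m^{-8}-\frac{m^9}T.$$
The ratio is at least $(\sqrt{2/\pi}-o(1))\,a$, and $a\sim\sqrt{(\ln T)/20}$.

*Upper bound.* We truncate the Lagrange multiplier of the best linear strategy to obtain a bound valid for every centralized strategy.

By Lemma 1, the outputs of linear strategies form a finite-dimensional affine space. On this space the cost is $\|Z^q\|^2+\sqrt{2/\pi}\sum_t\|Z^c_t\|$, which is convex and coercive. Let $Z^*$ be a minimizer, and let $J^q$ and $J^c$ be the two parts of its cost.

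There is a subgradient $L=(L^q,L^c)$ at $Z^*$, linear in the primitive variables, that is orthogonal to every direction of this affine space. It has the following properties:

- $\|L^q\|^2=4J^q$, and $\|L^c_t\|\le1$ for every $t$.
- $\mathbb E[L^\top Z^*]=\sum_j\|L_j\|\,\|Z^*_j\|=2J^q+J^c$, where $j$ runs over all coordinates.
- $R_t^\top L$ is uncorrelated with $Y^0_{1:t}$.

Put $\hat L_0=0$, $\hat L_s=\mathbb E[L\mid Y^0_{1:s}]$ for $1\le s\le T$, and $\hat L_{T+1}=L$. The increment $\Upsilon_s=\hat L_s-\hat L_{s-1}$ is centered Gaussian and independent of $Y^0_{1:s-1}$. By the third property, $R_t^\top\Upsilon_s=0$ for $s\le t$.

Let $\lambda=\sqrt{2\ln(192\,T(T+1))}$. Let $\chi_s$ be the indicator that all coordinates of $\Upsilon^c_1,\dots,\Upsilon^c_s$ and $\hat L^c_1,\dots,\hat L^c_{s-1}$ lie in $[-\lambda,\lambda]$. Define
$$L'=\sum_{s=1}^{T+1}\chi_s\Upsilon_s.$$
Then $L'=\hat L_s$ for the last $s$ with $\chi_s=1$, and $L'=0$ if there is no such $s$. Thus every coordinate of $L'^c$ lies in $[-2\lambda,2\lambda]$.

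The truncation is symmetric in $\Upsilon_s$, so $\chi_s\Upsilon_s$ and $(1-\chi_s)\Upsilon_s$ are both martingale difference sequences. It follows that $\|L'^q\|^2\le4J^q$ and $\mathbb E[R_t^\top L'\mid Y^0_{1:t}]=0$. By (3) and Lemma 1,
$$\mathbb E[L'^\top Z]=\mathbb E[L'^\top Z^*]\quad\text{for every centralized strategy.} \tag{12}$$

A union bound gives $\mathbb P(\chi_s=0)\le4T(T+1)e^{-\lambda^2/2}=1/48$. The Cauchy–Schwarz inequality and the Gaussian fourth moment then give
$$\|L_j-L'_j\|^2=\sum_s\mathbb E[(1-\chi_s)\Upsilon_{s,j}^2]\le\sqrt{3/48}\,\|L_j\|^2=\tfrac14\|L_j\|^2.$$
Hence the quantity in (12) is at least $(2J^q+J^c)/2$. Pointwise,
$$|Z^q|^2+\sum_t|Z^c_t|\ge\frac{L'^\top Z}{2\lambda}-\frac{|L'^q|^2}{16\lambda^2}.$$
Taking expectations and using $\lambda\ge1$, we obtain
$$J_{\rm cen}\ge\frac{2J^q+J^c}{4\lambda}-\frac{J^q}{4\lambda^2}\ge\frac{J_{\rm lin}}{4\lambda}.\qquad∎$$

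### H. Discussion

The following observations place the results and their ingredients relative to earlier work.

1. Theorem 2 of [1] has two conclusions: decentralization costs nothing, and linear strategies are optimal. The second fails by the same worst-case factor as the first. Take $\sigma=0$ in Example 1. Controller 1 can then run the strategy of Claim 2 alone. The bound of Claim 4 still holds for linear strategies, because they satisfy $\mathbb E[\varphi(G_t)^\top\bar U_t]=0$. Hence the supremum of $J_{\rm lin}/J_{\rm dec}$ is also $\kappa(c)$.

2. When $c$ is a squared norm, $\sqrt{\kappa(c)}$ is the norm of the Gaussian projection, that is, the Gaussian form of the $K$-convexity constant of Maurey and Pisier [8]. Its largest value in dimension $d$ has order $\log(d+1)$, by Pisier [12] and Bourgain [13]. Part 1 of Theorem 1 is a direct use of this projection. Part 2 shows that, for each individual penalty, no decentralized strategy improves on it in the worst case.

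3. Splitting a function of a Gaussian signal into a linear part and an uncorrelated distortion goes back to Bussgang [14]. The idea that a resonant plant ignores the distortion underlies the describing function method [15]. Frequencies with distinct pairwise sums were used by Babcock [16] to avoid intermodulation. Claim 2 makes these ideas quantitative for our plant.

4. The disturbance $\Theta_t$ acts as a one-time pad, and Lemma 2 is similar in spirit to the linearity test of Blum, Luby and Rubinfeld [17]. The additional difficulty here is feedback. Controller 2 knows the pad and affects what controller 1 sees, so Example 1 is not partially nested. Claim 3 shows that any signaling strong enough to matter is paid for by the state cost.

## III. Substitutability with Non-Gaussian Sensor Noise

### A. System Model and Information Structure

We keep the model of Section II and Assumption 2, but set $M_c=0$ and $N_c=0$, so the cost is quadratic. The vectors $X_1$ and $W_t$ remain Gaussian. The sensor noise is now $V_t=Q\zeta_t$, where $Q$ is any matrix and all coordinates of the $\zeta_t$ are i.i.d. with density $p$.

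**Assumption 3.** The density $p$ is positive and continuously differentiable, with mean zero and variance one.

The Fisher information of $p$ is $\mathcal I(p)=\int(p')^2/p$. By the Cramér–Rao inequality, $\mathcal I(p)\in[1,\infty]$, and $\mathcal I(p)=1$ only for the Gaussian density.

### B. Main Result

**Theorem 3.** Let $p$ satisfy Assumption 3. Over all systems of this section that satisfy Assumption 2 and have $J_{\rm cen}>0$,
$$\sup\frac{J_{\rm dec}}{J_{\rm cen}}=\mathcal I(p).$$
The supremum is approached with two controllers and $T=1$.

For example, the price is $\pi^2/9$ for logistic noise and $2$ for Student noise with three degrees of freedom.

### C. Proof of Theorem 3

*Upper bound.* Suppose $\mathcal I(p)<\infty$. Write the primitive variables as linear functions of a vector $\zeta$ with independent coordinates, each having density $p_j$ equal to $p$ or to the standard normal density. Let $\varrho_j=-p_j'(\zeta_j)/p_j(\zeta_j)$. Then
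$$\mathbb E[\varrho\zeta^\top]=I,\qquad\mathbb E[\varrho\varrho^\top]\preceq\mathcal I(p)I.$$

Write $Y^0_{1:t}=H_t\zeta$. If $H_tv=0$, integration by parts gives $\mathbb E[(v^\top\varrho)f(H_t\zeta)]=0$ for every smooth compactly supported $f$. Thus $\mathbb E[v^\top\varrho\mid Y^0_{1:t}]=0$.

By Lemma 1, finding the best linear strategy is a least-squares problem. Let its optimal output be $K\zeta$, so that $J_{\rm lin}=|K|^2$. The normal equations are $R_t^\top KH_t^\top=0$, and they imply $\mathbb E[R_t^\top K\varrho\mid Y^0_{1:t}]=0$. By (3), the output $Z$ of any centralized strategy satisfies
$$|K|^2=\mathbb E[(K\varrho)^\top K\zeta]=\mathbb E[(K\varrho)^\top Z]\le\sqrt{\mathcal I(p)}\,|K|\,\|Z\|.$$
Hence $J_{\rm dec}\le J_{\rm lin}\le\mathcal I(p)J_{\rm cen}$.

*Lower bound.* Let $T=1$, and let the state be $(S,\Theta)\sim\mathcal N(0,I_{1+k})$ with $S$ scalar. Put $\xi_j=S+\zeta_j$ for $1\le j\le k$, where the scalars $\zeta_j$ are i.i.d. with density $p$. The observations and cost are
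$$Y^1=\xi+\sigma\Theta,\qquad Y^2=\sigma\Theta,\qquad J=\|S-\bar U\|^2,\quad\bar U=U^1+U^2.$$

The best affine estimate $\hat S$ of $S$ from $\xi$ has mean-square error $1/(k+1)$. The function $\psi(\xi)=\mathbb E[S\mid\xi]-\hat S$ is orthogonal to affine functions of $\xi$. For any decentralized strategy,
$$\frac{\|S-\bar U\|}{\sqrt{k+1}}\ge\mathbb E[(S-\hat S)(S-\bar U)]=\frac1{k+1}-\mathbb E[\psi(\xi)\bar U].$$
It suffices to consider strategies of cost at most one, and these have $\|\bar U\|\le2$. The density of $\xi$ is bounded away from zero on compact sets, and $\mathsf I(\xi;\xi+\sigma\Theta)\le k/\sigma^2$. Lemma 2 therefore gives
$$\liminf_{\sigma\to\infty}J_{\rm dec}\ge\frac1{k+1}. \tag{13}$$

The centralized controller knows $\xi$. Its optimal cost $\mathbb E\operatorname{Var}(S\mid\xi)$ is positive and does not depend on $\sigma$. We bound it with a one-step estimator, as in [18].

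Let $h$ be smooth, with $h,h',h''$ bounded, $\mathbb Eh(\zeta_1)=0$ and $\mathbb Eh'(\zeta_1)=1$. Let $\bar\xi$ and $\bar\zeta$ be the sample means, and take $\bar U=\bar\xi+k^{-1}\sum_jh(\xi_j-\bar\xi)$. Then
$$\bar U-S=\frac1k\sum_jh(\zeta_j)+\bar\zeta e_k,\qquad e_k=1-\frac1k\sum_j\int_0^1h'(\zeta_j-u\bar\zeta)\,du.$$
The variables $e_k$ are uniformly bounded and tend to zero in probability. The variables $k\bar\zeta^2$ have mean one and converge in law to a limit of mean one, so they are uniformly integrable. Hence $k\|\bar\zeta e_k\|^2\to0$, and
$$\limsup_{k\to\infty}kJ_{\rm cen}\le\mathbb Eh(\zeta_1)^2. \tag{14}$$

For smooth compactly supported $h$, we have $\mathbb Eh'(\zeta_1)=-\int hp'$. Such functions are dense in $L^2(p)$, so the supremum of $(\mathbb Eh')^2/\mathbb Eh^2$ over them is $\mathcal I(p)$, whether finite or infinite. After rescaling and centering $h$, the right side of (14) can thus be made smaller than $1/\mathcal I(p)+\varepsilon$ for any $\varepsilon>0$. Together with (13), this proves the theorem. ∎

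## IV. Concluding Remarks

We determined the worst-case price of decentralization under substitutability in two settings. It is $\kappa(c)$ for Gaussian noise and a penalty satisfying Assumption 1. It is $\mathcal I(p)$ for quadratic cost and sensor noise satisfying Assumption 3. In both settings, splitting a linear centralized strategy as in [1] gives the best possible worst-case guarantee, and that guarantee is lossless only in the LQG case.

Our examples use large dimensions and a strong disturbance seen by both controllers. We have not determined the price in fixed dimension, the price under a bound on that disturbance, or the leading constant in Theorem 2.

## Appendix A: Proof of Claim 1

The $\omega_j$ are distinct integers in $(q/8,q/4)$. By orthogonality of discrete sines and cosines, the sum of $O^{-k}bb^\top O^k$ over any $q$ consecutive values of $k$ is $\frac q{2m}I$. For $lq\le k<(l+1)q$, the weight $\rho^{-2k}$ lies between $2^{-l-1}$ and $2^{-l}$. Summing over $l\ge0$ gives the bounds on $P$.

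Put $r_0(k)=\rho^{|k|}r(k)$. The average of $r_0^4$ over a period is $(2m)^{-4}$ times the number of choices of signs and indices such that
$$\pm\omega_i\pm\omega_j\pm\omega_{i'}\pm\omega_{j'}\equiv0\pmod q.$$
With four equal signs, the absolute value of the sum lies in $(q/2,q)$. With exactly three, it lies in $(q/8,5q/8)$. Neither case gives a solution.

For each of the six remaining sign patterns, the sum has absolute value less than $q/4$. After relabeling, the congruence becomes
$$(i+j-i'-j')+2m(i^2+j^2-i'^2-j'^2)=0.$$
The first bracket has absolute value less than $2m$, so both brackets vanish. Hence $\{i,j\}=\{i',j'\}$, and there are at most $12m^2$ solutions in all.

The average of $r_0^4$ is therefore at most $m^{-2}$, and that of $|r_0|^3$ is at most $m^{-3/2}$. Consequently,
$$\sum_{k\in\mathbb Z}|r(k)|^3\le2qm^{-3/2}\sum_{l\ge0}2^{-3l/2}\le4qm^{-3/2}.\qquad∎$$

## Appendix B: Proof of Lemma 2

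It suffices to treat scalar $\psi$ and $U$, with $\mathsf I=\mathsf I(\xi;\xi+\eta)$ finite. Let $p_\xi$ be the density of $\xi$. Let $\mu_h$ be the law of $\eta+h$, and let $\tau(h)$ be the total variation distance between $\mu_h$ and $\mu_0$.

*Step 1: the law of $\eta$ is nearly shift-invariant.* By Pinsker's inequality, the expected total variation distance between $\mu_\xi$ and the law of $\xi+\eta$ is at most $\sqrt{\mathsf I/2}$. If $\xi'$ is an independent copy of $\xi$, it follows that $\mathbb E\tau(\xi-\xi')\le\sqrt{2\mathsf I}$.

The density of $\xi-\xi'$ is bounded away from zero on compact sets. Averaging $\tau(h)\le\tau(h-z)+\tau(z)$ over $z$ in the unit ball gives
$$\tau(h)\le C_h\sqrt{\mathsf I}, \tag{15}$$
where $C_h$ depends only on $h$ and $p_\xi$.

*Step 2: second differences.* Fix vectors $h,h'$ and a continuous compactly supported function $\beta$. Define
$$\psi_0(x)=\frac{\beta(x-h-h')-\beta(x-h')-\beta(x-h)+\beta(x)}{p_\xi(x)}. \tag{16}$$
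Put $u(x,y)=f(x+y)+g(y)$ and
$$\ell(y)=\int\beta(x)\,[u(x+h,y)-u(x,y)]\,dx.$$
The bracket depends on $(x,y)$ only through $x+y$. Therefore
$$\ell(y+h')=\int\beta(x)\,[u(x+h+h',y)-u(x+h',y)]\,dx.$$
Since $p_\xi$ is bounded below on compact sets, both integrals converge absolutely for $\mu_0$-almost every $y$. For the same reason, $\|\ell(\eta)\|$ and $\|\ell(\eta+h')\|$ are at most $C_1\|U\|$, where $C_1$ depends only on $\beta,h,h',p_\xi$.

A change of variables gives $\mathbb E[\psi_0(\xi)U]=\int\ell\,d(\mu_{h'}-\mu_0)$. By the Cauchy–Schwarz inequality and (15),
$$|\mathbb E[\psi_0(\xi)U]|\le\Big(\int\ell^2\,d(\mu_{h'}+\mu_0)\Big)^{1/2}\sqrt{2\tau(h')}\le2C_1\sqrt{C_{h'}}\;\mathsf I^{1/4}\|U\|. \tag{17}$$

*Step 3: approximation.* Suppose $e\in L^2(p_\xi)$ is orthogonal to every function (16). Then $e$ is locally integrable, and each of its second differences vanishes almost everywhere. Every mollification of $e$ is therefore affine, so $e$ is affine almost everywhere.

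It follows that $\psi$ lies in the closed span of the functions (16). Choose a finite linear combination of them within distance $\varepsilon$ of $\psi$. Applying (17) to each term, and the Cauchy–Schwarz inequality to the remainder, proves the lemma. ∎

## Appendix C: Proof of Claim 3

*Step 1: additive form of the net action.* Let $S^0_t$ be the uncontrolled state, and let $E^i_t=\sum_{j<t}\Phi^{t-j}b(U^i_j)^\top$. Then $S_t=S^0_t+E^1_t+E^2_t$. Define
$$\hat Y^1_t=X^1_t-E^1_t,\qquad\hat Y^2_t=X^2_t+E^2_t.$$
By induction, $\hat Y^i_{1:t}$ and $X^i_{1:t}$ are Borel functions of each other. Thus $U^i_t$ is a function of $\hat Y^i_{1:t}$. Moreover, $\hat Y^2_{1:t}$ depends only on $\Theta_{1:t}$, and
$$\hat Y^1_t=S^0_t+\hat Y^2_t. \tag{18}$$

Fix a window length $k$, to be chosen below, and a time $t$. Let $s=\max(t-k,0)$, and let $\mathcal F$ be generated by $(\Lambda_{1:s},\Theta_{1:s})$. This $\sigma$-field is trivial if $s=0$. Put
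$$\xi=\big(S^0_j-\mathbb E[S^0_j\mid\mathcal F]\big)_{s<j\le t},\qquad\eta=\hat Y^2_{s+1:t}.$$
The vector $\xi$ is an invertible linear function of $\Omega_{s:t-1}$ if $s\ge1$, and of $(\Lambda_1,\Omega_{1:t-1})$ if $s=0$. It is therefore a nondegenerate Gaussian vector, independent of $(\mathcal F,\Theta_{1:t})$.

Conditionally on $\mathcal F$, the vectors $\xi$ and $\eta$ are independent. By (18), the net action then has the form $\bar U_t=f(\xi+\eta)+g(\eta)$.

*Step 2: the information reaching controller 1.* Given $\mathcal F$, the vector $\xi+\eta$ is a function of $X^1_{s+1:t}$. For $s<j\le t$, the variables $(\mathcal F,\xi,X^1_{s+1:j-1})$ recursively determine $\Theta_{s+1:j-1}$ and $S_j$. Conditionally on them, $X^1_j\sim\mathcal N(S_j,\sigma^2I)$.

Mutual information is at most the expected relative entropy with respect to any fixed reference law. Taking the reference law $\mathcal N(0,\sigma^2I)$ and using the chain rule, we obtain
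$$\mathsf I(\xi;\xi+\eta\mid\mathcal F)\le\mathsf I(\xi;X^1_{s+1:t}\mid\mathcal F)\le\frac{e_t}{2\sigma^2},\qquad e_t:=\sum_{j=s+1}^t\|S_j\|^2. \tag{19}$$

*Step 3: the test function.* Put $\varepsilon=\delta/8$. If $t\le k$, then $G_t$ is linear in $\xi$, and we set $\hat G=G_t$. If $t>k$, then
$$G_t=\sqrt{1-\rho^{-2k}}\,\hat G+\rho^{-k}G',$$
where $\hat G$ is linear in $\xi$, $G'$ is $\mathcal F$-measurable, and both are $\mathcal N(0,\Sigma)$. By (G2), we can fix $k$ so that $\|\varphi(G_t)-\varphi(\hat G)\|\le\varepsilon$ for all $t$.

The function $\psi(\xi)=\varphi(\hat G)$ is orthogonal to affine functions of $\xi$, because $\mathbb E[\xi\mid\hat G]$ is linear in $\hat G$. The law of $\xi$ and the function $\psi$ depend on $t$ only through $\min(t,k+1)$. They do not depend on $\sigma$ or on the strategy. A single constant $C$ in Lemma 2 therefore serves for all $t$.

*Step 4: summation.* Apply Lemma 2 conditionally on $\mathcal F$ and take expectations. The Cauchy–Schwarz inequality, Jensen's inequality and (19) give
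$$\begin{aligned}|\mathbb E[\varphi(G_t)^\top\bar U_t]|&\le\big(2\varepsilon+C\sigma^{-1/2}e_t^{1/4}\big)\|\bar U_t\|\\&\le2\varepsilon\big(1+\|\bar U_t\|^2\big)+C\sigma^{-1/2}\big(1+e_t+\|\bar U_t\|^2\big).\end{aligned}$$
Since $\sum_{t\le T}e_t\le k\sum_{t\le T}\|S_t\|^2$, the claim holds with $\sigma_0=(4Ck/\delta)^2$. ∎
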